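\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bbm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\preg}{\mathsf{preg}}
\allowdisplaybreaks

\begin{document}
\title{A Cube-Root Law for Exploration and Exploitation in Universal Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backward-adaptive lossy code must learn its codebook distribution from past reconstructions. We determine the price of doing so for memoryless sources, up to constant factors, jointly in the block length $\ell$ and the number of blocks $T$. For fixed-slope random coding under any nontrivial distortion measure on finite alphabets, the minimax regret is $\Theta(\log\ell+T^{1/3})$. This holds over sources whose probabilities are bounded away from zero, and over all sources for Hamming distortion. With memoryless codebooks, as in natural type selection, the minimax regret is $\Theta(\ell+(\ell T)^{1/3})$. Hence the natural balance between exploration and exploitation is not optimal, and we give an order-optimal schedule for narrowing a mixture codebook. This answers, at fixed slope, questions of Zamir and Rose. We also prove cube-root upper and lower bounds for the $d$-match game of Weinberger and Zamir.
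\end{abstract}

\section{Introduction}

\subsection{How Much Should a Codebook Explore?}

In sequential lossless compression the decoder knows the past of the source, and universality costs a number of bits logarithmic in the amount of data \cite{Ris84}. In lossy compression the decoder only knows which codewords were selected. The codebook is then also the instrument by which the source is measured, and a codebook that compresses well may measure poorly.

Natural type selection (NTS) \cite{ZR01} draws each codebook IID from the type of the last reconstruction, so it explores only through the random fluctuations of memoryless codewords. Its known guarantees require either the block length or the number of averaged reconstructions to tend to infinity \cite{ZR01,ENR20}. Zamir and Rose \cite{ZR24} asked whether this natural amount of exploration is optimal. They argued that explicit exploration is needed at high distortion, and suggested that there is an optimal schedule for narrowing a universal mixture over types \cite{ZR97} as the source is learned.

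Weinberger and Zamir \cite{WZ25} formulated the problem in terms of regret. Their multi-armed bandit (MAB) algorithm works at every block length, but its regret is $\tilde{O}(T^{|\mathcal{Y}|/(|\mathcal{Y}|+1)})$, where the number $|\mathcal{Y}|$ of reconstruction words is exponential in the block length. They asked whether the robustness of MAB algorithms can be combined with the structural advantages of NTS. Neither paper gives a lower bound.

\subsection{The Online Learning Framework}\label{sec:model}

Let $\cU$ and $\cV$ be finite alphabets, $m:=|\cV|$, and $\varrho\colon\cU\times\cV\to\mathbb{R}_+$. The source blocks $X_1,X_2,\ldots\in\cU^{\ell}$ have IID symbols with an unknown distribution $P$, and $\rho(x,y)=\sum_i\varrho(x_i,y_i)$. We assume that the columns $\varrho(\cdot,v)$ are distinct. We also assume that $\varrho$ is \emph{nontrivial}: no single letter minimizes $\varrho(u,\cdot)$ for all $u$. The source belongs to
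\[
\cP_p:=\{P\in\cP(\cU)\colon P(u)\ge p\text{ for all }u\},
\]
where $p>0$. For Hamming distortion we also allow $p=0$.

NTS has a fixed-distortion form, in which the encoder sends the first $d$-match, and a fixed-slope form, in which it minimizes a weighted sum of code length and distortion \cite{ZR24}. We use the latter, with slope $s>0$, until Sec.~\ref{sec:dmatch}. At round $t$ the \emph{action} is a distribution $\bQ_t\in\cP(\cV^\ell)$. The shared codebook $\cC_t$ consists of IID codewords $Y_t(j)\sim\bQ_t$ and the arrival times $\tau_1<\tau_2<\cdots$ of a fresh unit-rate Poisson process, as in \cite{LE18}. The encoder sends
\begin{equation}\label{eq:enc}
J_t:=\argmin_{j}\left\{\log\tau_j+s\rho(X_t,Y_t(j))\right\}.
\end{equation}
The reconstruction is $Y_t:=Y_t(J_t)$, and the cost is the minimum in \eqref{eq:enc}. Here $\log\tau_j$ is an idealized index length, like $\log j$ in \cite{WZ25}; the overhead of an actual prefix code is not counted.

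By the mapping theorem for Poisson processes, given $X_t=x$ the \emph{scores} $\tau_je^{s\rho(x,Y_t(j))}$ form a Poisson process of rate $Z_{\bQ_t}(x)$, where
\[
Z_{\bQ}(x):=\sum_y\bQ(y)e^{-s\rho(x,y)}.
\]
The codewords attached to the ordered scores are independent of the scores, and are IID with law
\begin{equation}\label{eq:post}
\P[Y_t=y\mid X_t=x]=\bQ_t(y)e^{-s\rho(x,y)}/Z_{\bQ_t}(x).
\end{equation}
The mean cost is therefore $-\E\log Z_{\bQ_t}(X)$ minus Euler's constant, which we drop. This is the usual rate-distortion Lagrangian of a mismatched random codebook.

Let $K(u,v):=e^{-s\varrho(u,v)}$ and $\kappa:=\min K$. For $Q\in\cP(\cV)$ and $U\sim P$ define
\[
z_Q(u):=\sum_vQ(v)K(u,v),\qquad F(Q):=-\E\log z_Q(U),\qquad \beta_v(Q):=\E\frac{K(U,v)}{z_Q(U)}.
\]
The function $F$ is convex with gradient $-\beta$, and $\min F=\min_D\{R(P,D)+sD\}$ \cite{Bla72}. Let $\mathcal{Q}^*$ be its set of minimizers. They share the same $z^*$ and $\beta^*$. The Kuhn--Tucker conditions state that $\beta_v^*\le1$, with equality on the support of every $Q^*\in\mathcal{Q}^*$. We call $v$ \emph{tight} if $\beta^*_v=1$.

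Extend $z_Q$ and $z^*$ to blocks multiplicatively. Then
\begin{equation}\label{eq:kt}
\E\frac{Z_{\bQ}(X)}{z^*(X)}=\sum_y\bQ(y)\prod_i\beta^*_{y_i}\le1,
\qquad\text{and so}\qquad
\Delta(\bQ):=\E\log\frac{z^*(X)}{Z_{\bQ}(X)}\ge0,
\end{equation}
with equality for $\bQ=(Q^*)^{\otimes\ell}$. Thus the \emph{pseudo-regret}
\[
\preg_T:=\sum_{t=1}^T\E\,\Delta(\bQ_t)
\]
is measured both against the best action and against the rate-distortion function, at every $\ell$. It is a total over all $\ell T$ symbols. A policy may choose $\bQ_t$ using everything the decoder knows, namely, all past codebooks and indices, and shared randomness.

Logarithms are natural, $\|\cdot\|$ and $\dist$ are Euclidean, $e_v$ is the point mass at $v$, and
\[
h:=\ell^{-1/2}.
\]
The constants $c,C>0$ may change from line to line. They depend on $(\varrho,s,p)$, but never on $\ell$, $T$ or $P$.

\subsection{Contributions}

Our main result (Corollary~\ref{cor:main}) is that, for every sufficiently small $p$ and all $\ell,T\ge1$,
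\begin{align}
\inf_{\text{all policies}}\ \sup_{P\in\cP_p}\preg_T&=\Theta\big(\log\ell+T^{1/3}\big),\label{eq:main1}\\
\inf_{\text{policies with }\bQ_t=Q_t^{\otimes\ell}}\ \sup_{P\in\cP_p}\preg_T&=\Theta\big(\ell+(\ell T)^{1/3}\big).\label{eq:main2}
\end{align}
This has three consequences.

First, backward adaptation has a polynomial price. If the clean past were available, the universal portfolio over $Q$ would have regret at most $(m-1)\log(\ell T+1)$ \cite{CO96}. Second, natural exploration is not optimal. A modified NTS attains \eqref{eq:main2}, but every policy with memoryless codebooks loses a factor of order $\ell^{1/3}$ at all large horizons. Third, robustness and structure can be combined. The policy attaining \eqref{eq:main1} works at every block length, and pays for $\ell$ only through an additive logarithm. We also obtain regret $O(T^{1/3})$ in the $d$-match game of \cite{WZ25}, for sources bounded away from zero, and give a distortion measure for which this is tight.

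Some of our tools have known precedents. The update in Sec.~\ref{sec:nts} is a sampled relative of Soft-Bayes \cite{OLL17}, which has regret $O(\sqrt{T})$ with full information on arbitrary sequences. Hybrid potentials appear in the MAB literature \cite{BCL18}. The narrowing phase uses a standard posterior concentration argument \cite{Zha06}, and the converse counts pivotal coordinates, as in the theory of influences \cite{OD14}. Berthet and Perchet \cite{BP17} study a different problem of convex optimization over the simplex with bandit feedback, and find a $T^{-2/3}$ lower bound on the error for a certain mixed feedback. The main new elements here are the probing codebook of Sec.~\ref{sec:mix}, and Prop.~\ref{prop:info}, which bounds the information that an arbitrary codebook reveals by its excess cost.

\section{Natural Type Selection with Damping and Mutation}\label{sec:nts}

Let $G(Q):=F(Q)-\min F$, so that $\Delta(Q^{\otimes\ell})=\ell G(Q)$. We begin with basic properties of this function.

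\begin{lem}\label{lem:basic}
For all $P\in\cP_p$ and $Q\in\cP(\cV)$, with $G_1(Q):=\sum_vQ(v)(1-\beta_v^*)$:
\begin{itemize}
\item[(a)] $\max\{G_1(Q),\,c\|z_Q-z^*\|^2\}\le G(Q)\le G_1(Q)+C\|z_Q-z^*\|^2$.
\item[(b)] $\dist(Q,\mathcal{Q}^*)^2\le CG(Q)$.
\item[(c)] $|\beta_v(Q)-\beta_v^*|\le C\|z_Q-z^*\|$.
\item[(d)] $\E\sqrt{z_Q(U)/z^*(U)}\le e^{-cG(Q)}$.
\end{itemize}
\end{lem}
The proof is in Appendix~\ref{app:basic}.

\paragraph*{A selection-mutation recursion}
All our policies use the same recursion. Fix integers $k,n\ge1$, a number $M\ge1$, and $\sigma\in\{0,1\}$, with $n=1$ if $\sigma=1$. For a constant $A$ let
\[
a_t:=\left(\frac{16M^2}{n(t+A\sqrt n)}\right)^{1/3},\qquad\eta_t:=na_t^2,\qquad\nu_t:=8Mna_t^4.
\]
Let $\lambda_1$ be uniform on $[k]$. Given $\lambda_t$, define
\begin{equation}\label{eq:rec}
w_t(v):=\frac{a_t\lambda_t(v)}{a_t+\sigma\lambda_t(v)},\quad W_t:=\sum_vw_t(v),\quad
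\lambda_{t+1}:=\lambda_t+\eta_t\xi_t+\nu_t\Big(\mathbf{1}-k\frac{w_t}{W_t}\Big).
\end{equation}
The \emph{selection} term $\xi_t$ is a random vector that sums to zero and satisfies $\xi_t\ge-w_t/W_t$. The last term is a \emph{mutation}, which prevents letters from dying out. Note that $w_t\le\lambda_t$, with equality if $\sigma=0$. Let $\E_t$ denote expectation given the past, and define $g_t$ by $\E_t\xi_t(v)=w_t(v)g_t(v)$.

\begin{prop}\label{prop:rec}
There are constants $A$ and $C_0$, depending only on $(k,M)$, with the following properties. Every $\lambda_t$ is a strictly positive distribution, and $a_t\le1/(2k)$. Moreover, let $\Lambda^*\subseteq\cP([k])$ be nonempty, closed and convex, and let $\Gamma_t\ge0$ be determined by the past. Assume that for all $t$ and all $\lambda^*\in\Lambda^*$
\begin{gather}
\dist(\lambda_t,\Lambda^*)^2\le M\Gamma_t,\tag{H1}\\
\langle\lambda^*-\lambda_t,g_t\rangle\ge\Gamma_t/M-\sigma Ma_t\|\lambda^*-\lambda_t\|,\tag{H2}\\
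\sum_v\Big(\frac{\lambda^*(v)}{\lambda_t(v)^2}+\frac{\sigma}{a_t}\Big)\E_t\xi_t(v)^2\le M\Big(\Gamma_t+\frac1n\sum_v\frac{\lambda^*(v)}{\lambda_t(v)}\Big).\tag{H3}
\end{gather}
Then $n\sum_{t=1}^T(\E\Gamma_t+a_t^2)\le C_0\,(n+(nT)^{1/3})$ for all $T$.
\end{prop}
\begin{IEEEproof}[Proof outline]
We track a divergence from $\Lambda^*$ to $\lambda_t$. The noise of the selection increases it in proportion to $\sum_v\lambda^*(v)/\lambda_t(v)$, and the mutation decreases it by a larger multiple of the same sum. The surplus, together with (H1), makes the divergence contract. The full proof is in Appendix~\ref{app:rec}.
\end{IEEEproof}

For memoryless codebooks take $k=m$, $n=\ell$, $\sigma=0$, $Q_t=\lambda_t$ and $\xi_t=\hat P_{Y_t}-Q_t$, where $\hat P_{Y_t}$ is the type of $Y_t$. The recursion becomes
\begin{equation}\label{eq:nts}
Q_{t+1}=Q_t+\eta_t(\hat P_{Y_t}-Q_t)+\nu_t(\mathbf 1-mQ_t).
\end{equation}
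The original NTS is the case $\eta_t=1$, $\nu_t=0$.

\begin{thm}\label{thm:nts}
For a suitable constant $M$, the policy $\bQ_t=Q_t^{\otimes\ell}$ defined by \eqref{eq:nts} satisfies $\preg_T\le C(\ell+(\ell T)^{1/3})$ for all $\ell$, $T$ and $P\in\cP_p$.
\end{thm}
\begin{IEEEproof}
Apply Prop.~\ref{prop:rec} with $\Lambda^*=\mathcal{Q}^*$ and $\Gamma_t=G(Q_t)$. Condition (H1) is Lemma~\ref{lem:basic}(b). By \eqref{eq:post}, the symbols of $Y_t$ are IID with law $Q_t(v)\beta_v(Q_t)$. Hence $g_t=\beta(Q_t)-\mathbf 1$, and (H2) follows from the convexity of $F$. Finally,
\[
\E_t\xi_t(v)^2\le\frac{Q_t(v)}{\kappa\ell}+Q_t(v)^2(\beta_v(Q_t)-1)^2 .
\]
Only tight letters contribute to (H3), and for them $(\beta_v(Q_t)-1)^2\le C\Gamma_t$ by Lemma~\ref{lem:basic}(a),(c).
\end{IEEEproof}

\section{An Optimal Schedule for Mixture Codebooks}\label{sec:mix}

We next use finite mixtures of memoryless distributions. Each codeword is generated by first drawing a component, which we call its \emph{label}. By \eqref{eq:post}, if the component $Q^{\otimes\ell}$ has weight $\pi(Q)$, then the selected codeword has this label with probability proportional to $\pi(Q)z_Q(x)$. Both sides know the selected label, and our policy uses nothing else.

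The idea is as follows. Moving $Q$ by a distance $h$ towards a nearly tight letter changes $z_Q(X)$ by a constant factor. Suppose that a fraction $a$ of the codewords are such \emph{probes}. This costs about $a^2$ per block. In $t$ rounds about $at$ probes are selected, which locates the optimum to within $h/\sqrt{at}$. This error costs $1/(at)$ per block. The two costs balance at $a=t^{-1/3}$, and neither depends on $\ell$.

\paragraph*{Operation of the algorithm}
Let $L:=\log(e\ell^2T)$. The constants $R_0\ge2$, $C_1$ and $c_1,\epsilon\in(0,1)$ are fixed in the proofs. The policy has three phases, and stops when $T$ rounds have been played.

\emph{1) Narrowing.} Start with any $\hat Q\in\cP(\cV)$ and $R=\sqrt\ell$. While $R>R_0$, run the following stage. Let $\Theta$ be the set of types $\theta$ with denominator $\lceil\sqrt\ell\rceil$ such that $\|\theta-\hat Q\|_\infty\le(R+1)h$. Play the uniform mixture of $\{\theta^{\otimes\ell}\}_{\theta\in\Theta}$ for $\lceil L/\sqrt R\rceil$ rounds. Then replace $\hat Q$ by the average of the selected labels, and replace $R$ by $\sqrt R$.

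\emph{2) Screening.} For each $v\in\cV$, play
\[
\tfrac12\hat Q^{\otimes\ell}+\tfrac12\big((1-h)\hat Q+he_v\big)^{\otimes\ell}
\]
for $\lceil C_1L\rceil$ rounds. Keep $v$ if the second label is selected in at least a fraction $c_1/2$ of them. Let $\hat\cV$ be the set of kept letters, or $\cV$ if there are none. Define
\[
B(v):=(\hat Q(v)-R_0h)_+,\qquad h':=1-\sum_vB(v),\qquad Q_\lambda:=B+h'\lambda\quad\text{for }\lambda\in\cP(\hat\cV).
\]
Since $h'=\sum_v\min\{\hat Q(v),R_0h\}$, it holds that $h\le h'\le mR_0h$.

\emph{3) Probing.} Restart the clock, and run \eqref{eq:rec} on $\hat\cV$ with $n=\sigma=1$. At round $t$ play
\begin{equation}\label{eq:probe}
\bQ_t=(1-W_t)\,Q_{\lambda_t}^{\otimes\ell}+\sum_{v\in\hat\cV}w_t(v)\,Q_{(1-\epsilon)\lambda_t+\epsilon e_v}^{\otimes\ell}.
\end{equation}
Set $\xi_t=e_v-w_t/W_t$ if probe $v$ is selected, and $\xi_t=0$ if the first component is selected.

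Thus the width of the mixture shrinks quickly to order $h$, and then stays there. From that point on, it is the \emph{mass} of the probes that decreases, as $t^{-1/3}$.

\begin{prop}\label{prop:loc}
With probability at least $1-(\ell+2m)e^{-L}$, the following hold. The excess costs $\Delta(\bQ_t)$ of the first two phases sum to at most $CL$. Every $v\in\hat\cV$ satisfies $1-\beta^*_v\le Ch$. The set $\Lambda^*:=\{\lambda\in\cP(\hat\cV)\colon Q_\lambda\in\mathcal{Q}^*\}$ is nonempty.
\end{prop}

\begin{prop}\label{prop:probe}
There are constants $\epsilon$ and $M$ such that, on the event of Prop.~\ref{prop:loc}, the third phase satisfies (H1)--(H3) with $\Gamma_t=\ell G(Q_{\lambda_t})$, and $\Delta(\bQ_t)\le C(\Gamma_t+a_t^2)$.
\end{prop}
The proofs are in Appendices~\ref{app:loc} and \ref{app:probe}.

\begin{thm}\label{thm:upper}
The above policy satisfies $\preg_T\le C(\log\ell+T^{1/3})$ for all $\ell$, $T$ and $P\in\cP_p$.
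\end{thm}
\begin{IEEEproof}
Every action has $\Delta(\bQ)\le\ell\log(1/\kappa)$. So the failure of the event in Prop.~\ref{prop:loc} contributes at most $C\ell T(\ell+2m)e^{-L}\le C$. On that event the first two phases cost at most $CL$. Conditionally on their outcome, the third phase costs at most $CT^{1/3}$ in expectation, by Props.~\ref{prop:rec} and \ref{prop:probe}. Finally, $L\le C(\log\ell+T^{1/3})$.
\end{IEEEproof}

\section{The Price of Exploration}\label{sec:lower}

The hard sources are those at which a letter is about to enter the support of the optimal codebook. We first show that every nontrivial distortion measure has such a source, in the high-distortion regime singled out in \cite{ZR24}.

\paragraph*{A critical source}
The columns of $K$ are distinct, so there is a positive vector $\pi$ for which $\sum_u\pi(u)K(u,v)$ has a unique maximizer $v_0$. Let $\tilde K(u,v):=K(u,v)/K(u,v_0)$ and $P'(u)\propto\pi(u)K(u,v_0)$. Then $\E_{P'}\tilde K(U,v)<1$ for all $v\neq v_0$. By nontriviality, there is also a source $P''$ of full support with $\E_{P''}\tilde K(U,v)>1$ for some $v$. Let $P_0$ be a point between $P'$ and $P''$ at which $\max_{v\ne v_0}\E\tilde K(U,v)=1$. Define
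\[
\psi:=1-P'/P_0,\qquad P_\delta:=P_0(1+\delta\psi)=P_0+\delta(P_0-P'),\qquad0\le\delta\le\delta_*,
\]
where $P_{\delta_*}=P''$. These sources lie in $\cP_{p_0}$ for some $p_0=p_0(\varrho,s)>0$. A subscript $\delta$ indicates that the source is $P_\delta$.

Under $P_0$ the point mass $e_{v_0}$ is optimal, so $z_0^*=K(\cdot,v_0)$. Call $v\ne v_0$ \emph{critical} if $\E_0\tilde K(U,v)=1$. Such letters exist, and they satisfy
\begin{equation}\label{eq:crit}
\E_0[\tilde K(U,v)\psi(U)]=1-\E_{P'}\tilde K(U,v)>0,\qquad\text{while}\qquad\E_0\psi(U)=0.
\end{equation}
We will also use
\begin{equation}\label{eq:sep}
\|z^*_\delta-z^*_0\|\ge c\delta,\qquad\|z^*_\delta-z^*_{\delta'}\|\le C|\delta-\delta'|.
\end{equation}
The first bound holds because a critical $v$ has $\E_\delta[K(U,v)/z_0^*(U)]\ge1+c\delta$, whereas $\E_\delta[K(U,v)/z_\delta^*(U)]\le1$. For the second, apply Lemma~\ref{lem:basic}(a) under each source to the optimum of the other, and add. This gives $c\|z^*_\delta-z^*_{\delta'}\|^2\le\sum_u(P_\delta-P_{\delta'})(u)\log(z^*_\delta/z^*_{\delta'})(u)$.

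\paragraph*{Information versus cost}
Let $S:=\frac{\partial}{\partial\delta}\log P_\delta^{\otimes\ell}(X)$. The Fisher information that the decoder obtains in one round with action $\bQ$, from the index and the entire codebook, is
\[
I_\delta(\bQ):=\E_\delta\big[(\E_\delta[S\mid\cC,J])^2\big].
\]
Let $|y|$ be the number of symbols of $y$ that differ from $v_0$.

\begin{prop}\label{prop:info}
There is a constant $\alpha_0>0$ such that for all $\ell$, all $\bQ\in\cP(\cV^\ell)$, all $\alpha\in(0,\alpha_0]$ and all $\delta\in[0,\alpha h]$,
\[
I_\delta(\bQ)\le C\,\E_\delta|Y|^2\qquad\text{and}\qquad\E_\delta|Y|^2\le C\ell\Big(\alpha+\frac{\Delta_\delta(\bQ)}{\alpha}\Big).
\]
\end{prop}
\begin{IEEEproof}[Proof outline]
A source symbol can change the index only if one of the few best codewords differs from $v_0$ at its position. This gives the first bound. For the second, a codeword with many critical letters favors blocks for which $\sum_i\psi(x_i)$ is atypically large. If such codewords are selected often, then the codebook fits a source with larger fluctuations than the true one, and this shows in its cost. The full proof is in Appendix~\ref{app:info}.
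\end{IEEEproof}

In particular, $I_0(\bQ)\le C\ell\sqrt{\Delta_0(\bQ)}$ whenever $\Delta_0(\bQ)\le\alpha_0^2$. The clean block carries information of order $\ell$, so obtaining a small fraction $a$ of it costs at least order $a^2$, however the codebook distribution is designed.

\begin{lem}\label{lem:conflict}
After decreasing $\alpha_0$ if necessary, the following hold for every $\bQ\in\cP(\cV^\ell)$.
\begin{itemize}
\item[(a)] $\Delta_0(\bQ)+\Delta_\delta(\bQ)\ge c\ell\delta^2$ for all $\delta\le\alpha_0h$.
\item[(b)] $\max_{\delta\le\delta_*}\Delta_\delta(\bQ)\ge\frac14\log\ell-C$.
\end{itemize}
\end{lem}
The proof is in Appendix~\ref{app:conflict}.

\begin{thm}\label{thm:lower}
Let $p\le p_0$. For all $\ell,T\ge1$, every policy has $\sup_{P\in\cP_p}\preg_T\ge c(\log\ell+T^{1/3})$. Every policy with memoryless codebooks has $\sup_{P\in\cP_p}\preg_T\ge c(\ell+(\ell T)^{1/3})$.
\end{thm}
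\begin{IEEEproof}
Let $\P_\delta$ be the law of the decoder's history. Given the shared randomness, its likelihood is the product over $t$ of the probabilities that $X_t$ lies in the cell of index $J_t$. The derivative of the log-likelihood is a sum of martingale differences, so the Fisher information of the history is $\mathcal I(\delta)=\sum_t\E_\delta I_\delta(\bQ_t)$. Suppose that $\bar\delta\le\alpha_0h$ and
\begin{equation}\label{eq:small}
\bar\delta^2\,\mathcal I(\delta)\le1\qquad\text{for all }\delta\le\bar\delta.
\end{equation}
Then the total variation distance between $\P_0$ and $\P_{\bar\delta}$ is at most $\frac12\int_0^{\bar\delta}\sqrt{\mathcal I(\delta)}\,\mathrm d\delta\le\frac12$. By Lemma~\ref{lem:conflict}(a), the regrets under $P_0$ and $P_{\bar\delta}$ then sum to at least $c\ell\bar\delta^2T$.

\emph{General policies.} We may assume that $\preg_T\le T^{1/3}$ under every $P_\delta$, since otherwise the regret is already at least $T^{1/3}$. Take $\alpha=\varepsilon T^{-1/3}$ and $\bar\delta=\alpha h$. By Prop.~\ref{prop:info},
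\[
\bar\delta^2\,\mathcal I(\delta)\le C(\alpha^3T+\alpha T^{1/3})=C(\varepsilon^3+\varepsilon).
\]
So \eqref{eq:small} holds for a small constant $\varepsilon$, and the regret is at least $cT^{1/3}$. Next, $\bQ_1$ is independent of the source and $\Delta$ is convex. Hence Lemma~\ref{lem:conflict}(b), applied to $\E\bQ_1$, gives the lower bound $\frac14\log\ell-C$. The larger of the two bounds is at least $c(\log\ell+T^{1/3})$.

\emph{Memoryless codebooks.} Lemma~\ref{lem:basic}(a) and \eqref{eq:sep} give $G_0(Q)+G_{\delta_*}(Q)\ge c$ for all $Q$. So the first round costs at least $c\ell$ under one of these sources. It remains to prove the bound $c(\ell T)^{1/3}$ for $T\ge\ell^2$.

Assume that $\preg_T\le(\ell T)^{1/3}$ under every $P_\delta$, and take $\bar\delta=\varepsilon(\ell T)^{-1/3}\le\varepsilon/\ell$. Let $q:=1-Q(v_0)$. Since $\E_{P'}[z_Q(U)/z^*_0(U)]\le1-cq$, for $\delta\le\bar\delta$ we have
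\[
q\le C\|z_Q-z_0^*\|\le C\big(\bar\delta+\sqrt{G_\delta(Q)}\big).
\]
Under $Q^{\otimes\ell}$, the count $|Y|$ is binomial with mean at most $\ell q/\kappa$. Using $\sqrt G\le\bar\delta+G/\bar\delta$ and $\ell\bar\delta\le1$, the first bound of Prop.~\ref{prop:info} gives
\[
I_\delta(Q^{\otimes\ell})\le C(\ell q+\ell^2q^2)\le C\big(\ell\bar\delta+\ell G_\delta(Q)/\bar\delta\big).
\]
Again $\bar\delta^2\,\mathcal I(\delta)\le C(\varepsilon^3+\varepsilon)$, and the regret is at least $c\ell\bar\delta^2T=c\varepsilon^2(\ell T)^{1/3}$.
\end{IEEEproof}

Theorems~\ref{thm:nts}, \ref{thm:upper} and \ref{thm:lower} together give the main result.

\begin{cor}\label{cor:main}
For every nontrivial $\varrho$, every $s>0$ and every $p\in(0,p_0]$, the relations \eqref{eq:main1} and \eqref{eq:main2} hold uniformly in $\ell,T\ge1$. For Hamming distortion they also hold over all memoryless sources.
\end{cor}

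\section{The $d$-Match Game}\label{sec:dmatch}

The cube root is not particular to the encoder \eqref{eq:enc}. Consider the game of \cite{WZ25} on finite alphabets $\mathcal X$ and $\mathcal Y$, with an arbitrary distortion measure. Each ball $S_x:=\{y\colon\rho(x,y)\le d\}$ is nonempty. The codewords are IID from $Q_t\in\cP(\mathcal Y)$, the index $J_t$ is that of the first codeword in $S_{X_t}$, and the cost is $\log J_t$. The regret is measured against the best $Q\in\cP(\mathcal Y)$.

\begin{thm}\label{thm:dmatch}
For every $(\rho,d)$ and $p>0$ there is a policy, based only on the past $(J_t,Y_t)$, such that $\preg_T\le C(\rho,d,p)\,T^{1/3}$ for all $T$ and all sources with $\min_xP_X(x)\ge p$. Conversely, let $\mathcal X=\{0,2,4,6\}$, $\mathcal Y=\{1,3,5\}$, $\rho(x,y)=|x-y|$, $d=1$ and $p=1/8$. Then for every $T$, every policy has $\preg_T\ge cT^{1/3}$ for some such source.
\end{thm}

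The proof is in Appendix~\ref{app:dmatch}. The policy is again a damped NTS with mutation, in which the step towards $Y_t$ is weighted by $J_t\log(1+1/J_t)$. It thus combines the cost with the reconstruction, as suggested in \cite{WZ25}. The exponent $|\mathcal Y|/(|\mathcal Y|+1)$ obtained there is replaced by $1/3$. The assumptions differ: \cite{WZ25} bounds the competing codebook distributions away from zero, while we bound the source.

\section{Summary and Future Directions}

We determined the order of the minimax regret of backward-adaptive fixed-slope compression of memoryless sources, for all block lengths and horizons. Learning from reconstructions costs $T^{1/3}$, where learning from the clean past costs $\log T$. Memoryless codebooks pay the cube root of the number of symbols. Mixture codebooks pay only the cube root of the number of blocks, by keeping a vanishing fraction of the codewords at distance $\ell^{-1/2}$ from the current estimate.

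Several questions remain. The constant in Theorem~\ref{thm:dmatch} depends on the alphabets, so the joint dependence on $\ell$ and $T$ under $d$-matching is open. There the optimal codebook need not be memoryless, even for a memoryless source. For general distortion measures, we have not treated sources with arbitrarily rare letters. Finally, it would be interesting to extend the probing codebook to sources with memory and to continuous alphabets.

\appendices
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Let $r:=z_Q(U)/z^*(U)\in[\kappa,1/\kappa]$. Then $1-\E r=G_1(Q)\ge0$, and
\begin{equation}\label{eq:dec}
G(Q)=G_1(Q)+\E[r-1-\log r],\qquad1-\E\sqrt r=\tfrac12G_1(Q)+\tfrac12\E(\sqrt r-1)^2.
\end{equation}
On $[\kappa,1/\kappa]$, both $r-1-\log r$ and $(\sqrt r-1)^2$ are within constant factors of $(r-1)^2$. This proves (d), and proves (a) when $p>0$. Part (c) holds since $1/z$ is Lipschitz on $[\kappa,1]$.

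We use Hoffman's bound \cite{Hof52} in the following form. For every matrix $K$ there is a constant $C_K$ such that, for all probability vectors $Q$ and $Q'$,
\begin{equation}\label{eq:hof}
\dist\big(Q,\{\text{probability vectors }Q''\colon KQ''=KQ'\}\big)\le C_K\|KQ-KQ'\|.
\end{equation}
With $Q'\in\mathcal{Q}^*$, part (b) follows from (a).

It remains to treat Hamming distortion with $p=0$. Here $K(u,v)=\kappa+(1-\kappa)\I\{u=v\}$. Fix $Q^*\in\mathcal{Q}^*$ and a letter $v'$ with $P(v')\ge1/m$. For every $v$,
\[
1-\beta_v^*\ge\beta^*_{v'}-\beta^*_v\ge(1-\kappa)\big(1/m-P(v)/\kappa\big).
\]
So either $P(v)\ge\kappa/(2m)$, or $1-\beta^*_v\ge(1-\kappa)/(2m)$ and $Q^*(v)=0$. In both cases \eqref{eq:dec} gives $G(Q)\ge c(Q(v)-Q^*(v))^2$. Hence $Q^*$ is unique, and (a) and (b) hold.

\section{Proof of Prop.~\ref{prop:rec}}\label{app:rec}

We omit the index $t$ where possible. If $\sigma=0$ then $W=1$. If $\sigma=1$ then $W\ge a/(1+a)$ and $\eta=a^2$. In both cases $a^2\le\eta\le(16M^2/A)^{2/3}$ and $\nu\le8M\eta^2$. Hence, for large $A$,
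\[
a\le\frac1{2k},\qquad\eta\le\frac1{4M^2},\qquad\frac{\eta+k\nu}{W}\le\frac1{8k^2},\qquad8k^3\nu\le1,\qquad2k^3\sigma\nu\le a.
\]
Let $\chi:=\mathbf 1-kw/W$ and $\zeta:=\eta\xi+\nu\chi$. Then $\zeta$ sums to zero, and $\zeta(v)\ge\nu-\lambda(v)/(8k^2)$. Since $\nu_t$ decreases, induction gives $\lambda_t(v)\ge8k^2\nu_t$ for all $t$ and $v$. This proves the first claim.

Define the potential
\[
\Phi_t:=\min_{\lambda^*\in\Lambda^*}\Big\{a_tD_{\mathrm{KL}}(\lambda^*\|\lambda_t)+\frac\sigma2\|\lambda^*-\lambda_t\|^2\Big\}.
\]
From now on $\lambda^*$ is the minimizer at time $t$, and $\Psi:=\sum_v\lambda^*(v)/\lambda(v)$.

\emph{Step 1: the size of the potential.} We claim that
\begin{equation}\label{eq:size}
\Phi\le2M(\Gamma+a^2\Psi).
\end{equation}
Let $\lambda^\circ$ be the point of $\Lambda^*$ nearest to $\lambda$. The derivative of the objective at $\lambda^*$ in the direction $\lambda^\circ-\lambda^*$ is nonnegative. In particular $\lambda^\circ$ vanishes wherever $\lambda^*$ does, and
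\[
aD_{\mathrm{KL}}(\lambda^*\|\lambda)+\sigma\|\lambda^*-\lambda\|^2\le a\sum_v\lambda^\circ\log\frac{\lambda^*}{\lambda}+\sigma\langle\lambda^*-\lambda,\lambda^\circ-\lambda\rangle.
\]
The inner product is at most $\frac12\|\lambda^*-\lambda\|^2+\frac12\|\lambda^\circ-\lambda\|^2$. Using $\log x\le2(\sqrt x-1)$ and $\sum_v\sqrt{\lambda\lambda^*}\le1$,
\[
\sum_v\lambda^\circ\log\frac{\lambda^*}\lambda\le2\sum_v(\lambda^\circ-\lambda)\sqrt{\lambda^*/\lambda}\le2\|\lambda^\circ-\lambda\|\sqrt\Psi.
\]
Therefore $\Phi\le a^2\Psi+\frac32\|\lambda^\circ-\lambda\|^2$, and (H1) gives \eqref{eq:size}.

\emph{Step 2: one round.} Bound $\Phi_{t+1}$ by using the same $\lambda^*$ and $a_{t+1}\le a_t$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, $\sum_v\zeta=0$, and $a/w=a/\lambda+\sigma$,
\[
\Phi_{t+1}-\Phi_t\le-a\sum_v\frac{\zeta(\lambda^*-\lambda)}{w}+\sum_v\Big(\frac{a\lambda^*}{\lambda^2}+\sigma\Big)\zeta^2.
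\]
The conditional mean of the first term is $-a\eta\langle\lambda^*-\lambda,g\rangle-a\nu(\Psi-k)$. In the second term use $\zeta^2\le2\eta^2\xi^2+2k^2\nu^2$. By (H3) and $\nu=8M\eta^2/n$, the part containing $\xi$ has conditional mean at most $2Ma\eta^2\Gamma+a\nu\Psi/4$. By $\lambda\ge8k^2\nu$, the other part is at most $a\nu\Psi/4+a\nu$.

Let $\gamma:=a\eta=na^3$, so that $a\nu=8M\gamma a^2$. Using (H2) and $\eta\le1/(4M^2)$, we obtain
\[
\E_t\Phi_{t+1}-\Phi_t\le\gamma\Big[-\frac{\Gamma+a^2\Psi}{2M}+\sigma Ma\|\lambda^*-\lambda\|+8M(k+1)a^2\Big].
\]
Here $\sigma Ma\|\lambda^*-\lambda\|\le Ma\sqrt{2\Phi}\le\Phi/(16M^2)+8M^4a^2$. Also, \eqref{eq:size} gives $(\Gamma+a^2\Psi)/(2M)\ge\Gamma/(4M)+\Phi/(8M^2)$. Thus, for some $C'=C'(k,M)$,
\[
\frac{\Gamma_t}{4M}\le\Big(\frac1{\gamma_t}-\frac1{16M^2}\Big)\Phi_t-\frac{\E_t\Phi_{t+1}}{\gamma_t}+C'a_t^2.
\]

\emph{Step 3: summation.} Since $1/\gamma_t=(t+A\sqrt n)/(16M^2)$, the coefficient of $\Phi_t$ is $1/\gamma_{t-1}$, and the expectations telescope. The initial term is
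\[
\Phi_1/\gamma_0\le(a_1\log k+\sigma)A\sqrt n/(16M^2).
\]
It is bounded by a constant, because $a_1\sqrt n=\sqrt{\eta_1}\le1$, and $n=1$ if $\sigma=1$. Finally, $\sum_{t\le T}a_t^2\le3(16M^2/n)^{2/3}T^{1/3}$. Multiplying by $n$ completes the proof.

\section{Proof of Prop.~\ref{prop:loc}}\label{app:loc}

We use the following fact twice. If $r\ge\kappa$, $|r-1|\le Ch$ and $\E r\ge1-Ch^2$, then Taylor's theorem gives $\E[1/r]\le1+C/\ell$. Hence the reciprocal of a product of $\ell$ independent copies of $r$ has mean at most $C$.

\emph{Narrowing.} Call a stage \emph{valid} if, at its start, $\|\hat Q-Q^*\|_\infty\le Rh$ for some $Q^*\in\mathcal{Q}^*$. The first stage is valid. In a valid stage, round the coordinates of $Q^*$ up or down to obtain $\theta^\circ\in\Theta$ with $\|\theta^\circ-Q^*\|_\infty\le h$. Zero coordinates remain zero, so $G_1(\theta^\circ)=0$ and $\ell G(\theta^\circ)\le C$. Since $|\Theta|\le(9R)^m$, each round of the stage has
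\begin{equation}\label{eq:stagecost}
\Delta(\bQ_t)\le\log|\Theta|+\ell G(\theta^\circ)\le C\log R.
\end{equation}

Let $r_\theta:=z_\theta(X)/z^*(X)$. Given $X$, the label $\theta$ is selected with probability at most $\min\{1,r_\theta/r_{\theta^\circ}\}\le(r_\theta/r_{\theta^\circ})^{1/4}$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:basic}(d) and the fact above,
\[
\P[\theta\text{ is selected}]\le\big(\E r_\theta^{1/2}\cdot\E r_{\theta^\circ}^{-1/2}\big)^{1/2}\le Ce^{-c\ell G(\theta)}.
\]
So the selected label $\hat\theta$ satisfies $\E e^{c\ell G(\hat\theta)}\le C|\Theta|$. The $\lceil L/\sqrt R\rceil$ labels of the stage are IID. By Chernoff's bound and the convexity of $G$, with probability at least $1-e^{-L}$ their average satisfies
\begin{equation}\label{eq:stage}
\ell G(\hat Q)\le C\big(\log(C|\Theta|)+\sqrt R\big)\le C\sqrt R.
\end{equation}
Lemma~\ref{lem:basic}(b) then gives $\dist(\hat Q,\mathcal{Q}^*)^2\le C\sqrt Rh^2$. None of these constants depends on $R_0$. Choose $R_0$ so that $C\sqrt R\le R$ for all $R>R_0$. The validity condition then holds again for the new $\hat Q$ and $R$.

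There are at most $\ell$ stages. Their radii exceed $2$, and each is the square of the next. By \eqref{eq:stagecost}, if they all succeed then their total cost is at most
\[
C\sum_{R}\big(1+L/\sqrt R\big)\log R\le C(\log\ell+L)\le CL.
\]
At the end, $\|\hat Q-Q^*\|_\infty\le R_0h$ for some $Q^*\in\mathcal{Q}^*$. Moreover, $\ell G(\hat Q)\le C$. Indeed, either the last stage had $R\le R_0^2$ and \eqref{eq:stage} applies, or there was no stage and $\ell\le R_0^2$.

\emph{Screening.} Each round costs at most $\log2+\ell G(\hat Q)\le C$. In the test of $v$, the second label is selected with probability $\pi_v=\E[r/(1+r)]$, where $r:=z_{(1-h)\hat Q+he_v}(X)/z_{\hat Q}(X)$. The $\ell$ factors of $r$ are at least $\kappa$, are within $Ch$ of $1$, and have mean $1+h(\beta_v(\hat Q)-1)$. By Lemma~\ref{lem:basic}(c), $|\beta_v(\hat Q)-\beta_v^*|\le Ch$. Hence
\[
\pi_v\le\E r\le\exp\big(C-(1-\beta_v^*)/h\big).
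\]
If $v$ is tight, then Jensen's inequality and the fact above give $\pi_v\ge1/(1+\E[1/r])\ge c_1$, which defines $c_1$.

Choose $C_1$ so that, by Hoeffding's inequality, each empirical frequency is within $c_1/4$ of $\pi_v$ with probability at least $1-2e^{-L}$. On these events all tight letters are kept. Every kept letter has $\pi_v\ge c_1/4$, and hence $1-\beta^*_v\le Ch$. Finally, $Q^*\ge B$, and $Q^*$ is supported on tight letters. Therefore $(Q^*-B)/h'\in\Lambda^*$.

\section{Proof of Prop.~\ref{prop:probe}}\label{app:probe}

Fix a round and write $Q=Q_\lambda$, $\beta_v=\beta_v(Q)$ and $\Gamma=\ell G(Q)$. All sums are over $\hat\cV$. We use only $w\le\min\{\lambda,a\}$ and $W\le1/2$, so the constants below depend on neither $M$ nor $\epsilon$. Since $h\lambda\le Q$, Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:two}
\ell h\sum_v\lambda(v)(1-\beta^*_v)\le\Gamma,\qquad\|z_Q-z^*\|\le Ch\sqrt\Gamma.
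\end{equation}

\emph{Condition (H1).} For $\lambda^*\in\Lambda^*$ we have $z_Q-z^*=h'K(\lambda-\lambda^*)$. So (H1) follows from \eqref{eq:two} and \eqref{eq:hof}, applied to the columns of $K$ in $\hat\cV$.

\emph{The gradient.} The same identity shows that $\|z_Q-z^*\|\le Ch$. Hence $|\beta_v-1|\le Ch$ for all $v\in\hat\cV$. Let
\[
D_v:=\ell h'\Big(\beta_v-\sum_{v'}\lambda(v')\beta_{v'}\Big).
\]
Then $|D_v|\le C$, and convexity gives $\langle\lambda^*-\lambda,D\rangle\ge\Gamma$. Using Lemma~\ref{lem:basic}(c), $1-\beta_v^*\le Ch$ and \eqref{eq:two},
\begin{gather}
\sum_v\lambda(v)D_v^2\le C\ell\sum_v\lambda(v)(\beta_v-1)^2\le C\ell\Big(h\sum_v\lambda(v)(1-\beta_v^*)+\|z_Q-z^*\|^2\Big)\le C\Gamma,\label{eq:self}\\
-\sum_vw(v)D_v\le\ell h'\sum_vw(v)\big(1-\beta_v^*+C\|z_Q-z^*\|\big)\le C\big(\Gamma+a\sqrt\Gamma\big).\label{eq:lin}
\end{gather}

\emph{The probes.} Let $r_v:=z_{Q_{(1-\epsilon)\lambda+\epsilon e_v}}(X)/z_Q(X)$. Its $\ell$ factors are within $Ch$ of $1$ and have mean $1+\epsilon D_v/\ell$. Therefore
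\begin{equation}\label{eq:rv}
\E r_v^2\le C,\qquad0\le\E r_v-1-\epsilon D_v\le C\epsilon^2D_v^2.
\end{equation}
Let $r:=Z_{\bQ_t}(X)/z_Q(X)=1+\sum_vw(v)(r_v-1)$. Then $r\ge1/2$ and $\E(r-1)^2\le Ca^2$. Probe $v$ is selected with probability $w(v)\E[r_v/r]$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:bias}
\big|\E[r_v/r]-\E r_v\big|\le Ca.
\end{equation}

\emph{Condition (H2).} The number $g_t(v)$ equals $\E[r_v/r]$ minus a term that does not depend on $v$. By \eqref{eq:self}, \eqref{eq:rv} and \eqref{eq:bias},
\[
\langle\lambda^*-\lambda,g_t\rangle\ge\epsilon\Gamma-C\epsilon^2\Gamma-Ca\|\lambda^*-\lambda\|.
\]
Fix $\epsilon$ so that $C\epsilon\le1/2$. Then (H2) holds for all large $M$.

\emph{Condition (H3).} Each probe $v$ is selected with probability at most $Cw(v)$. Hence
\[
\E_t\xi_t(v)^2\le Cw(v)+CW(w(v)/W)^2\le Cw(v).
\]
The left side of (H3) is thus at most $C(\Psi+m)$, where $\Psi=\sum_v\lambda^*(v)/\lambda(v)\ge1$. So (H3) holds for all large $M$.

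\emph{The cost.} Since $-\log r\le(1-r)+(r-1)^2$ for $r\ge1/2$, the bounds \eqref{eq:rv} and \eqref{eq:lin} give
\[
\Delta(\bQ_t)=\Gamma-\E\log r\le\Gamma-\epsilon\sum_vw(v)D_v+Ca^2\le C(\Gamma+a^2).
\]

\section{Proof of Prop.~\ref{prop:info}}\label{app:info}

The source is $P_\delta$ throughout, and $X_i$ denotes the $i$th symbol of a single block $X$. Extend $\tilde K$ to blocks multiplicatively.

\subsection{Information is bounded by the weight of the reconstruction}

We have $S=\sum_i\phi(X_i)$, where $\phi:=\psi/(1+\delta\psi)$ is bounded and has zero mean. Let $J(x)$ be the index assigned to $x$ by the codebook $\cC$. Write $\E[S\mid\cC,J]=\bar S(J(X))$, where the function $\bar S$ depends on $\cC$.

Let $X^{(i)}$ be $X$ with its $i$th symbol independently resampled. Let $\mathcal E_i$ be the event $J(X)\ne J(X^{(i)})$, and let $N:=\sum_i\I\{\mathcal E_i\}$. The symbol $X_i$ is independent of $(\cC,X^{(i)})$, and the pair $(X,X^{(i)})$ is exchangeable given $\cC$. Hence
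\[
I_\delta(\bQ)=\E[S\,\bar S(J(X))]=\sum_i\E\Big[\phi(X_i)\big(\bar S(J(X))-\bar S(J(X^{(i)}))\big)\Big]\le C\,\E\big[|\bar S(J(X))|\,N\big].
\]
By the Cauchy--Schwarz inequality, $I_\delta(\bQ)\le C\,\E N^2$.

The encoder minimizes the normalized score $\tau_j/\tilde K(x,Y(j))$. Resampling the $i$th symbol multiplies this score by a factor in $[\kappa^2,\kappa^{-2}]$, and leaves it unchanged if $Y(j)$ has $v_0$ at position $i$. Call a codeword a \emph{contender} if its score at $X$ is at most $\kappa^{-4}$ times the minimum. On $\mathcal E_i$, both the old and the new winner are contenders, and at least one of them differs from $v_0$ at position $i$. So $N$ is at most the sum of $|Y(j)|$ over the contenders.

Now condition on $X$, and recall the Poisson description in Sec.~\ref{sec:model}. The number $n_0$ of contenders is distributed as $1+\mathrm{Poisson}((\kappa^{-4}-1)E)$, with $E$ standard exponential. The contenders are IID with law \eqref{eq:post}, independently of $n_0$. Thus
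\[
\E[N^2\mid X]\le\E[n_0^2]\cdot\E[|Y|^2\mid X]\le C\,\E[|Y|^2\mid X],
\]
which proves the first bound.

\subsection{The weight is bounded by the excess cost}

For constants $b,\varepsilon>0$ to be chosen, define
\[
\Xi(x):=b+h\sum_i\big(\psi(x_i)-\E\psi(U)\big),\qquad H(x,y):=\alpha\big[\varepsilon h^2|y|^2-\Xi(x)^2+\E\,\Xi(X)^2\big].
\]
Here $\E\,\Xi(X)^2=b^2+V$, where $V$ is the variance of $\psi(U)$. We claim that for every fixed $y$,
\begin{equation}\label{eq:mgf}
\log\E\big[\tilde K(X,y)e^{H(X,y)}\big]\le C\alpha^2.
\end{equation}

First we show that this suffices. Let $r(x):=\sum_y\bQ(y)\tilde K(x,y)=Z_{\bQ}(x)/z_0^*(x)$. By Jensen's inequality and \eqref{eq:post},
\[
\E[H(X,Y)+\log r(X)]\le\log\E\big[r(X)e^{H(X,Y)}\big]=\log\sum_y\bQ(y)\,\E\big[\tilde K(X,y)e^{H(X,y)}\big]\le C\alpha^2.
\]
Now $\E H(X,Y)=\alpha\varepsilon\,\E|Y|^2/\ell$. Also $-\E\log r(X)\le\Delta_\delta(\bQ)$, because $z^*_\delta$ is optimal for $P_\delta$. The second bound follows.

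To prove \eqref{eq:mgf}, write $|y|=n_1+n_2$, where $n_1$ counts the critical letters of $y$. If $\alpha_0$ is small, then $\E\tilde K(U,v)\le1+C\delta$ for critical $v$, and $\E\tilde K(U,v)\le e^{-c}$ for the other $v\ne v_0$. Since $\delta\le\alpha h$,
\begin{equation}\label{eq:mass}
\log\E\tilde K(X,y)\le C\alpha h|y|-cn_2.
\end{equation}

Let $\E^y$ be the expectation under the product distribution proportional to $P_\delta^{\otimes\ell}(x)\tilde K(x,y)$. Under it, write $\Xi=b+\mu+\Xi_0$, where $\Xi_0$ has zero mean. Positions with $y_i=v_0$ are not tilted. By \eqref{eq:crit} and continuity in $\delta$, a critical letter raises the mean of $\psi$ by at least $c$. Hence $\mu\ge h(cn_1-Cn_2)$, and so, for a constant $C_2>0$,
\begin{equation}\label{eq:mu}
h|y|\le C_2\mu+Chn_2.
\end{equation}

The variable $\Xi_0$ is a sum of $\ell$ independent centered terms bounded by $Ch$. So $\E^ye^{t\Xi_0}\le e^{Ct^2}$ for all real $t$, and $\E^y\Xi_0^4\le C$. Also, $\E^y\Xi_0^2\ge V-Ch^2|y|$. By the Cauchy--Schwarz inequality, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
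\begin{align*}
\log\E^ye^{-\alpha\Xi^2}&\le-\alpha(b+\mu)^2+\tfrac12\log\E^ye^{-4\alpha(b+\mu)\Xi_0}+\tfrac12\log\E^ye^{-2\alpha\Xi_0^2}\\
&\le-\alpha(b+\mu)^2-\alpha V+C\alpha h^2|y|+C\alpha^2(1+b^2+\mu^2).
\end{align*}
Combine this with \eqref{eq:mass}, and take $\alpha_0$ small enough that $C\alpha\le1/2$. The left side of \eqref{eq:mgf} is then at most
\[
-cn_2+\alpha\big[C_3h|y|-2b\mu+\varepsilon h^2|y|^2-\mu^2/2\big]+C\alpha^2(1+b^2),
\]
where $C_3$ does not depend on $b$ or $\varepsilon$.

Choose $b=C_2C_3/2$. By \eqref{eq:mu}, $C_3h|y|-2b\mu\le Cn_2$. Squaring \eqref{eq:mu} and using $h^2n_2\le1$ gives $h^2|y|^2\le2C_2^2\mu^2+Cn_2$. With $\varepsilon=1/(4C_2^2)$, the bracket is therefore at most $Cn_2$. For small $\alpha_0$ it is absorbed by $-cn_2$, which proves \eqref{eq:mgf}.

\section{Proof of Lemma~\ref{lem:conflict}}\label{app:conflict}

(a) Let $r_\delta:=Z_{\bQ}(x)/z_\delta^*(x)$. By \eqref{eq:kt},
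\[
\Delta_\delta(\bQ)\ge\E_\delta[r_\delta-1-\log r_\delta]\ge c\,\E_\delta\min\{\log^2r_\delta,1\},
\]
and likewise at $0$. The difference $\Upsilon(x):=\log r_0-\log r_\delta=\sum_i\log(z^*_\delta/z_0^*)(x_i)$ does not depend on $\bQ$. One of $|\log r_0|$ and $|\log r_\delta|$ is at least $|\Upsilon|/2$, so
\[
\Delta_0(\bQ)+\Delta_\delta(\bQ)\ge c\sum_x\min\{P_0^{\otimes\ell}(x),P_\delta^{\otimes\ell}(x)\}\min\{\Upsilon(x)^2,1\}.
\]
By \eqref{eq:sep}, the IID terms of $\Upsilon$ are bounded by $C\delta$ and have second moment at least $c\delta^2$. Hence $\E_0\Upsilon^2\ge c\ell\delta^2$, and
\[
\E_0\Upsilon^4\le C\big((\E_0\Upsilon)^4+\ell^2\delta^4\big)\le C(\E_0\Upsilon^2)^2.
\]
By the Paley--Zygmund inequality, $\Upsilon^2\ge c\ell\delta^2$ with $P_0^{\otimes\ell}$-probability at least a constant $c_2>0$. By Pinsker's inequality, $P_0^{\otimes\ell}$ and $P_\delta^{\otimes\ell}$ are within total variation $C\alpha_0$, which is at most $c_2/2$ for small $\alpha_0$. The claim follows.

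(b) Each $\Delta_\delta$ is convex and invariant under permutations of the coordinates. So we may assume that $\bQ$ is a mixture of uniform distributions over type classes, with weights $\pi(\theta)$. Let $N:=\lceil\ell^{1/4}\rceil$. By \eqref{eq:sep} and the intermediate value theorem, there are a constant $c_3$ and parameters $\delta_1,\ldots,\delta_N$ with $\|z^*_{\delta_j}-z_0^*\|=2c_3j/N$. The sets of types
\[
\mathcal A_j:=\{\theta\colon\|z_\theta-z^*_{\delta_j}\|<c_3/N\}
\]
are disjoint, so $\pi(\mathcal A_j)\le1/N$ for some $j$. Take $\delta=\delta_j$.

There are at most $(\ell+1)^m$ types, and the uniform distribution on the class of $\theta$ is at most $(\ell+1)^m\theta^{\otimes\ell}$. Split $r_\delta$ according to types, and use the subadditivity of the square root. Apply \eqref{eq:kt} to $\mathcal A_j$ as a whole, and Lemma~\ref{lem:basic}(a),(d) to each other type. This gives
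\[
\E_\delta\sqrt{r_\delta}\le N^{-1/2}+(\ell+1)^{3m/2}e^{-c\sqrt\ell}\le C\ell^{-1/8}.
\]
By Jensen's inequality, $\Delta_\delta(\bQ)\ge-2\log\E_\delta\sqrt{r_\delta}\ge\frac14\log\ell-C$.

\section{Proof of Theorem~\ref{thm:dmatch}}\label{app:dmatch}

The mean cost of $Q$ is $f(Q)=\sum_xP_X(x)\bar b(Q(S_x))$, where $\bar b(q)$ is the mean logarithm of a geometric variable with parameter $q$. With $\omega_j:=j\log(1+1/j)\in[\log2,1]$,
\[
\bar b(q)=\sum_{j\ge1}(1-q)^j\log(1+1/j),\qquad-\bar b'(q)=\sum_{j\ge1}\omega_j(1-q)^{j-1}.
\]
Hence $(\log2)/q\le-\bar b'(q)\le1/q$ and $\bar b''(q)\ge\omega_2$. Given $X=x$, the probability that $(J,Y)=(j,y)$ is $(1-Q(S_x))^{j-1}Q(y)\I\{y\in S_x\}$. Therefore
\begin{equation}\label{eq:unb}
\E[\omega_J\I\{Y=y\}]=-Q(y)\,\partial_yf(Q).
\end{equation}

\emph{Upper bound.} Let $\Lambda^*$ be the set of minimizers of $f$. For $\lambda^*\in\Lambda^*$ and $y\in S_x$, the Kuhn--Tucker conditions give
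\[
\frac{p\log2}{\lambda^*(S_x)}\le-\partial_yf(\lambda^*)\le-\langle\lambda^*,\nabla f(\lambda^*)\rangle\le1.
\]
So $\lambda^*(S_x)\ge p\log2$ for every $x$. Run \eqref{eq:rec} on $\mathcal Y$ with $n=1$ and $\sigma=0$. There are two kinds of rounds.

If $\lambda_t(S_x)\ge p/2$ for all $x$, play $Q_t=\lambda_t$. Set $\xi_t=\omega_{J_t}(e_{Y_t}-\lambda_t)$ and $\Gamma_t=f(\lambda_t)-\min f$. By \eqref{eq:unb}, $g_t$ equals $-\nabla f(\lambda_t)$ plus a multiple of $\mathbf 1$, so (H2) follows from convexity. Strong convexity of $\bar b$ gives $\Gamma_t\ge c\sum_x(\lambda_t(S_x)-\lambda^*(S_x))^2$. So (H1) follows from \eqref{eq:hof} for the matrix $\I\{y\in S_x\}$. Finally, $\E_t\xi_t(y)^2\le(1+2/p)\lambda_t(y)$, which gives (H3).

Otherwise, pick $x$ with $\lambda_t(S_x)<p/2$, and play the uniform distribution, whose cost is at most $\log|\mathcal Y|$. Set $\xi_t(y)=\lambda_t(y)(\I\{y\in S_x\}-\lambda_t(S_x))$ and $\Gamma_t=1$. Then
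\[
\langle\lambda^*-\lambda_t,g_t\rangle=\lambda^*(S_x)-\lambda_t(S_x)\ge p(\log2-1/2),
\]
which gives (H2). Conditions (H1) and (H3) hold for any $M\ge2$.

In both cases the excess cost is at most $C\Gamma_t$, and Prop.~\ref{prop:rec} gives the upper bound.

\emph{Lower bound.} For $\delta\in[0,1/2]$ let $P_\delta(0)=P_\delta(6)=(1-\delta)/4$ and $P_\delta(2)=P_\delta(4)=(1+\delta)/4$. For $Q=(q_1,q_3,q_5)$,
\[
f_\delta(Q)=\tfrac{1-\delta}4\big[\bar b(q_1)+\bar b(q_5)\big]+\tfrac{1+\delta}4\big[\bar b(q_1+q_3)+\bar b(q_3+q_5)\big].
\]
Let $\Delta_\delta:=f_\delta-\min f_\delta$ and $Q^\circ:=(\frac12,0,\frac12)$. The four arguments of $\bar b$ average to $1/2$, so strong convexity gives $\Delta_0(Q)\ge c\|Q-Q^\circ\|^2$. Also,
\[
\langle\nabla f_\delta(Q^\circ),Q-Q^\circ\rangle=-\tfrac12|\bar b'(\tfrac12)|\,\delta q_3.
\]
Taking $q_1=q_5$ and $q_3$ a small multiple of $\delta$ shows that $\Delta_\delta(Q^\circ)\ge c\delta^2$. By convexity, $\Delta_\delta(Q)\ge c\delta^2-C\delta q_3$. Together with $\Delta_0(Q)\ge cq_3^2$ and $\Delta_\delta\ge0$, this gives
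\begin{equation}\label{eq:dconf}
\Delta_0(Q)+\Delta_\delta(Q)\ge c\delta^2\qquad\text{for all }Q.
\end{equation}

A source letter consists of two independent bits. The first says whether $X\le2$, and is uniform for every $\delta$. The second says whether $X\in\{2,4\}$. We may assume $q_1,q_5>0$, since otherwise the cost is infinite. Reveal the codebook and the first bit to the decoder. Reveal the second bit too if a codeword $3$ precedes the first $1$ (when $X\le2$) or the first $5$ (when $X\ge4$). The index is a function of what is revealed.

The second bit is revealed independently of its value, with probability
\[
\frac12\Big(\frac{q_3}{q_1+q_3}+\frac{q_3}{q_3+q_5}\Big)\le C\|Q-Q^\circ\|\le C\Big(\delta+\frac{\Delta_0(Q)}\delta\Big).
\]
Each revealed bit contributes at most $C\delta^2$ to the divergence between the laws of the history. By the chain rule,
\[
D_{\mathrm{KL}}(\P_0\|\P_\delta)\le C(\delta^3T+\delta\,\preg_T),
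\]
where the regret is under $P_0$. If this regret exceeds $T^{1/3}$ we are done. Otherwise take $\delta=\varepsilon T^{-1/3}$ for a small constant $\varepsilon$. By Pinsker's inequality the two laws are within total variation $1/2$. Then \eqref{eq:dconf} shows that the two regrets sum to at least $c\delta^2T=c\varepsilon^2T^{1/3}$.

\end{document}
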